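# The Price of Unmatched Weight Decay for Power Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay is the default regularizer for neural networks, whatever their activation function. Parhi and Nowak linked univariate, single-hidden layer networks with a power activation of order $\gamma$ to optimal splines. Their regularizer is matched to $\gamma$, and is ordinary weight decay only when $\gamma=2$. This paper determines how much of the link survives without the matching. We compare the path-norm of a minimum weight decay interpolant of $N$ points with the smallest possible path-norm. For integer orders the ratio is bounded independently of $N$ and of the data, although its worst case exceeds $1$ for $\gamma\ge3$ and grows at least exponentially in $\gamma$. For every non-integer order $\gamma>2$, the worst-case ratio is $N^{\gamma/2-1}$ up to logarithmic factors. Equispaced samples of one smooth function attain this exponent, and the learned functions themselves diverge at the same rate.

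**Index Terms:** neural networks, weight decay, activation functions, fractional splines, lower bounds

## I. Introduction

A univariate ReLU network that interpolates data with the least Euclidean norm of its weights is an optimal linear spline [2]. Parhi and Nowak [1] extended this picture to power activation functions, which are homogeneous of degree $\gamma-1$ for some *order* $\gamma$. They considered networks

$$f_\theta(x)=\sum_{k=1}^K v_k\,\rho(w_kx-b_k)+c(x),\tag{1}$$

where $c$ is an unpenalized polynomial of degree less than $\gamma$. The regularizer they associate with splines of order $\gamma$ is the *path-norm*

$$P(\theta)=\sum_{k=1}^K|v_k||w_k|^{\gamma-1},\tag{2}$$

or equivalently the *matched* weight decay $\frac12\sum_k(v_k^2+|w_k|^{2\gamma-2})$.

In practice the regularizer is rarely changed when the activation is. In this paper we ask whether the result of [1] can be improved by dropping the matching, and training with the *ordinary* weight decay $\frac12\sum_k(v_k^2+w_k^2)$.

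Ordinary weight decay places an $\ell^{2/\gamma}$ penalty on the spline coefficients, which is nonconvex for $\gamma>2$. Hölder's inequality shows that its minimizers on $N$ points lose at most a factor $N^{\gamma/2-1}$ in path-norm. Our results come from the observation that the true loss is decided by *locality*. At integer orders, a neuron whose knot lies outside the data is a polynomial on the data, and so is useless. At other orders, a few such neurons with very large weights can imitate many small neurons placed among the data, and weight decay prefers the imitation.

### A. Contributions

We determine, for every continuous power activation, how the worst-case ratio between the learned and the optimal path-norm depends on $N$.

| Order | Width | Worst-case ratio |
|---|---|---|
| $1<\gamma\le2$ | $K\ge2N$ | at most $\sqrt2$ |
| $\gamma=3,4,\dots$ | $K\ge N-\gamma$ | at most $(11\gamma)^{5\gamma/2}$ |
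| $\gamma>2$, not an integer | $K\ge N-\lceil\gamma\rceil$ | between $N^{\gamma/2-1}/(\log N)^C$ and $N^{\gamma/2-1}$ |

The first row is elementary. The second (Theorem 7) assumes nothing about the labels or the spacing of the inputs. It shows, for instance, that squared ReLU networks trained with ordinary weight decay learn quadratic splines that are optimal up to an absolute constant.

The third row (Theorem 12) is our main result. It shows that the exponent in Hölder's bound cannot be improved at any non-integer order, however close that order is to an integer. The exponent is attained by samples of a fixed smooth function. On those samples the matched regularizer gives networks that stay bounded in a weighted supremum norm, while ordinary weight decay gives networks of size $N^{\gamma/2-1-o(1)}$.

We also show that the constant in the second row exceeds $1$ for every $\gamma\ge3$, and is at least $2^{\gamma/17}$ for large $\gamma$. All of the results concern global minimizers.

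### B. Related work

The spline theory behind [1] is due to Unser, Fageot and Ward [3]. That weight decay induces nonconvex penalties in models of higher homogeneity is well known [4], [5], and nonconvex penalties for shallow networks are studied in [6].

The closest result is that of Nakhleh and Nowak [7]. They prove that for the univariate ReLU, every minimizer of the $\ell^p$ path-norm with $0<p<1$ also minimizes the $\ell^1$ path-norm. Their proof rests on an explicit description of the piecewise linear solutions. We show that the exact statement fails at every higher integer order, and that it holds there up to a constant. We know of no earlier improvement on Hölder's bound, and no earlier lower bound, for $\gamma>2$.

Theorem 7 is a nonlinear, free-knot relative of Shadrin's theorem on spline projections [8]. Its proof combines de Boor's dual functionals [9] with Widman's hole-filling argument [10], and yields exponential decay of the kind found by Demko [11].

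The mechanism behind Theorem 12 is related to the local density of fractional harmonic functions [12], whose cost is known to be exponential [13]. Our proof also borrows the fact, central to Aleksandrov's work [14], that for $p<1$ a Cauchy kernel with a boundary pole lies in the Hardy class on both sides of the boundary.

## II. Preliminaries

Throughout, $\gamma>1$, $s=\gamma-1$, $p=2/\gamma$ and $x_\pm=\max\{\pm x,0\}$. Let $\mathcal N$ be the space of polynomials of degree less than $\gamma$, which has dimension $N_0=\lceil\gamma\rceil$. The data are inputs $x_1<\dots<x_N$ and labels $y\in\mathbb R^N$, and $n=N-N_0\ge1$.

**Definition 1.** A *power activation of order $\gamma$* is a function $\rho(x)=\alpha x_-^s+\beta x_+^s$, with $\alpha,\beta\in\mathbb R$, that is not a polynomial.

**Definition 2.** A *weight decay interpolant* of width $K$ is a network (1), with $c\in\mathcal N$, that minimizes $\frac12\sum_k(v_k^2+w_k^2)$ subject to $f_\theta(x_i)=y_i$ for all $i$.

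We allow $w_k=0$ so that neurons can be switched off. After absorbing constants into $c$, every network has the form

$$f_\theta(x)=\sum_k a_k\,\rho(\sigma_k(x-t_k))+c(x),\qquad a_k=v_k|w_k|^s,\quad\sigma_k=\pm1.\tag{3}$$

For fixed $a_k$, the least value of $\frac12(v_k^2+w_k^2)$ is $\frac\gamma2s^{-s/\gamma}|a_k|^p$. Thus $P=\sum_k|a_k|$, while weight decay interpolants minimize

$$Q=\sum_k|a_k|^p .$$

Let $P^*(y)$ and $Q^*(y)$ be the infima of $P$ and $Q$ over interpolating networks of all widths. Both are subadditive in $y$. We write $P^*(f)$ and $Q^*(f)$ when the labels are samples of $f$. The following facts are standard.

**Proposition 3.** *Let $K\ge n$. Weight decay interpolants exist, and*

$$P^*(y)=\max\Big\{\langle\lambda,y\rangle:\ \lambda\perp\mathcal N,\ \Big|\sum_i\lambda_i\rho(\sigma(x_i-t))\Big|\le1\ \text{for all }t\in\mathbb R,\ \sigma=\pm1\Big\}.\tag{4}$$

*If $\gamma\ge2$, every weight decay interpolant satisfies*

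$$Q=Q^*(y)\le n^{1-p}P^*(y)^p,\qquad P\le n^{\gamma/2-1}P^*(y).\tag{5}$$

*If $\gamma<2$, it satisfies $P\le\big(K/(K-n+1)\big)^{1-\gamma/2}P^*(y)$.*

*Proof.* Work in the $n$-dimensional quotient of $\mathbb R^N$ by the samples of $\mathcal N$. Let $\mathcal A$ consist of $0$ and the classes of the functions $\pm\rho(\sigma(\cdot-t))$. These classes tend to $0$ as $|t|\to\infty$ by Taylor's theorem, so $\mathcal A$ is compact. The only point at which $\rho$ is not smooth is $0$, so $\sum_i\lambda_i\rho(x_i-\cdot)\equiv0$ forces $\lambda=0$. Hence $\mathcal A$ spans the quotient. The gauge of its convex hull is $P^*$, which gives (4).

Suppose that more than $n$ coefficients are nonzero, and let $q\le1$. Move the coefficients along a linear dependence among the corresponding classes. Until one of them vanishes, $\sum_k|a_k|^q$ is concave and nonnegative along this line. So a coefficient can be removed without increasing that sum. Thus $n$ neurons suffice for $P^*$, and also for $Q^*$ when $p\le1$. Compactness gives minimizers at each width $K\ge n$. Hölder's inequality and $P\le Q^{1/p}$ now give (5).

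If $\gamma<2$ and $P^*>0$, take an $n$-neuron minimizer of $P$. Split its $k$th neuron into $\lceil(K-n+1)|a_k|/P^*\rceil$ equal parts. This uses at most $K$ neurons and has $Q\le(K-n+1)^{1-p}(P^*)^p$. The claim follows from $P\le K^{1-1/p}Q^{1/p}$. ∎

In particular, (4) gives $P^*(\rho*G)\le\|G\|_{L^1}$ for compactly supported $G$.

**Remark 4.** For integer $\gamma$, the quantity $P^*(y)$ is a fixed multiple of the least total variation $\|\mathrm D^\gamma f\|_{\mathcal M}$ of an interpolant $f$ [1], [3]. For other orders, [1] reads the minimizers of $P$ as optimal fractional splines. That reading needs care when some $w_k<0$, since $\rho(-x)$ is then a multiple of $\rho(x)$ modulo $\mathcal N$ only for even or odd $\rho$. We do not use it. Our statements at these orders involve only $P$ and the values of $f_\theta$.

We use Carathéodory's theorem in the following form. Given a finite signed measure and $r$ continuous functions on a compact interval, some measure with at most $r+1$ atoms in the interval has the same $r$ integrals and no larger total variation.

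For integer $\gamma\ge2$ and $1\le j\le n$, define the B-splines by divided differences:

$$B_j(t)=(x_{j+\gamma}-x_j)\,[x_j,\dots,x_{j+\gamma}](\cdot-t)_+^s .$$

They are continuous and nonnegative, $B_j$ vanishes outside $(x_j,x_{j+\gamma})$, and $\sum_jB_j\le1$.

**Proposition 5** (de Boor [9]; see [15, Theorem 4.41]). *For each $j$ there is a measure $\nu_j$ on $[x_j,x_{j+\gamma}]$ with $\int B_i\,d\nu_j=\delta_{ij}$ for all $i$, and with total variation at most $(2\gamma+1)9^{\gamma-1}\le10^\gamma$.*

**Proposition 6** (Hardy, Ingham and Pólya [16]). *Let $H$ be continuous on a closed horizontal strip, holomorphic inside it, and $O(e^{-(\operatorname{Re}\zeta)^2})$. Then $\eta\mapsto\int_{\mathbb R}|H(\xi-\mathrm i\eta)|^p\,d\xi$ is log-convex.*

Indeed, $|e^{\mathrm i\lambda\zeta}H(\zeta)|^p$ is subharmonic for every real $\lambda$. Its horizontal integrals are therefore convex in $\eta$ for every $\lambda$, which is equivalent to the claim.

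## III. Neural Network Training with Ordinary Weight Decay

We treat the integer orders first, and then prove the lower bound for the remaining orders.

### A. Integer orders

**Theorem 7.** *Let $\gamma\ge2$ be an integer and $K\ge N-\gamma$. For all inputs and labels, every weight decay interpolant satisfies*

$$P(\theta)\le(11\gamma)^{5\gamma/2}P^*(y).$$

*Consequently $\|\mathrm D^\gamma f_\theta\|_{\mathcal M}\le(11\gamma)^{5\gamma/2}\|\mathrm D^\gamma f\|_{\mathcal M}$ for every interpolant $f$ of the data.*

*Proof.* Modulo $\mathcal N$, both $\rho(x-t)$ and $\rho(t-x)$ equal $\pm(\beta-(-1)^s\alpha)(x-t)_+^s$. We may therefore assume that $\rho=x_+^s$ and that all $\sigma_k=1$. A choice of neurons extends to an interpolant, by a suitable $c$, exactly when

$$\sum_ka_kB_j(t_k)=d_j:=(x_{j+\gamma}-x_j)\,[x_j,\dots,x_{j+\gamma}]y,\qquad1\le j\le n.\tag{6}$$

Since $\sum_jB_j\le1$, we have $\|d\|_1\le P^*(y)$.

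At most $2\gamma-1$ B-splines are nonzero on $[x_j,x_{j+\gamma}]$, so we may take $\nu_j$ to have at most $2\gamma$ atoms. Regarded as neurons, these atoms have $Q\le2\gamma\cdot10^{\gamma p}=200\gamma$. Hence any right-hand side $d'$ in (6) can be realized with $Q\le200\gamma\sum_j|d_j'|^p$.

For $l\in\mathbb Z$, let $J_l=\{l\gamma+1,\dots,(l+1)\gamma\}$. Let $T_l$ be the union of the cells $[x_i,x_{i+1})$ with $i\in J_l$ and $1\le i<N$. If $j\in J_l$, then $B_j$ vanishes outside $T_l\cup T_{l+1}$. Fix a weight decay interpolant. By optimality, all of its active knots lie in $\bigcup_lT_l$. Put

$$e_l=\sum_{t_k\in T_l}|a_k|^p,\qquad u_l=\sum_{j\in J_l\cap[1,n]}|d_j|^p .$$

Fix $l$, and for $r\ge0$ let $E_r=\sum_{|i-l|\le r}e_i$ and $U_r=\sum_{|i-l|\le r}u_i$. Let $d'$ be the contribution to (6) of the neurons with knots in $T_{l-r}\cup\dots\cup T_{l+r}$. Then:

- $d_j'=d_j$ for $j\in J_i$ with $l-r\le i<l+r$;
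- $|d_j'|^p\le|d_j|^p+e_{l-r-1}$ for $j\in J_{l-r-1}$;
- $|d_j'|^p\le|d_j|^p+e_{l+r+1}$ for $j\in J_{l+r}$;
- $d_j'=0$ otherwise.

Replace these neurons by the realization of $d'$ found above. By Proposition 3 this cannot lower $Q$, even if it increases the width. With $M=200\gamma^2$, we obtain

$$E_r\le M\,(U_{r+1}+E_{r+1}-E_r).$$

Thus $E_r\le\vartheta(E_{r+1}+U_{r+1})$, where $\vartheta=M/(M+1)$. The sequence $E_r$ is bounded, so iteration gives

$$e_l=E_0\le\sum_{r\ge1}\vartheta^rU_r\le(M+1)\sum_i\vartheta^{|i-l|}u_i .$$

Young's inequality in $\ell^{1/p}$ yields $\|e\|_{1/p}\le(M+1)(2M+1)\|u\|_{1/p}\le3M^2\|u\|_{1/p}$. Each $u_l$ has at most $\gamma$ terms, so

$$P\le\sum_le_l^{1/p}\le(3M^2)^{1/p}\sum_lu_l^{1/p}\le(3M^2\gamma)^{\gamma/2}\|d\|_1 .$$

Finally, $3M^2\gamma\le(11\gamma)^5$. The second claim follows from Remark 4. ∎

**Remark 8.** A minimizer of a data loss plus a positive multiple of weight decay is a weight decay interpolant of its own fitted values. Theorem 7 therefore applies to it with those values as labels. The proof also works for any penalty $\sum_k|a_k|^q$ with $0<q\le1$, with a constant depending on $\gamma$ and $q$.

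### B. Non-integer orders

Now let $\gamma>2$ be a non-integer, so that $p<1$. Put $m=\lfloor\gamma\rfloor$ and $\kappa=\lceil2\gamma\rceil$. The inputs are $N\ge\kappa$ equispaced points of $I=[-1,1]$, with spacing $h=2/(N-1)$. Constants $C$ depend only on $\rho$. As in [3], we measure the size of a function by

$$\|g\|_{\infty,m}=\sup_{x\in\mathbb R}\frac{|g(x)|}{(1+|x|)^m}.$$

Our main tool is a transform that turns networks into rational functions. For $\operatorname{Im}z>0$, using principal powers, let

$$\mathrm Tg(z)=\frac{\gamma}{\alpha-\beta e^{-\mathrm i\pi s}}\int_{\mathbb R}g(u)(z-u)^{-\gamma-1}du .$$

The denominator is nonzero because $e^{-\mathrm i\pi s}$ is not real. If $Y\subset\mathbb R$ and $d=\operatorname{dist}(z,Y)\in(0,1+|z|]$, then

$$\int_Y(1+|u|)^m|z-u|^{-\gamma-1}du\le C\Big(\frac{1+|z|}{d}\Big)^\gamma.\tag{7}$$

This follows from $m<\gamma$ and the inequalities $1+|u|\le2(1+|z|)|z-u|/d$ and $2|z-u|\ge d+|\operatorname{Re}z-u|$. Writing $X(z)=(1+|z|)/|\operatorname{Im}z|$, we get $|\mathrm Tg(z)|\le C\|g\|_{\infty,m}X(z)^\gamma$.

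**Lemma 9.**

1. *$\mathrm T$ annihilates $\mathcal N$. It maps $\rho(\cdot-t)$ to $1/(z-t)$ and $\rho(t-\cdot)$ to $\upsilon/(z-t)$, for a constant $\upsilon$ with $|\upsilon|=1$.*
2. *All labels satisfy $P^*(y)\le CN^{2\gamma}\|y\|_\infty$.*
3. *Every interpolating network satisfies $\|f_\theta\|_{\infty,m}\le C(P(\theta)+\|y\|_\infty)$.*

*Proof.* 1) The kernel is holomorphic in $u$ on the lower half-plane. Closing the contour there shows that $\mathrm T$ annihilates $\mathcal N$. It also annihilates $(u-t)_+^s+e^{-\mathrm i\pi s}(u-t)_-^s$, the boundary value of $(u-t)^s$ from below. The beta integral gives

$$\int_{\mathbb R}(u-t)_-^s(z-u)^{-\gamma-1}du=\frac1{\gamma(z-t)}.$$

The claims follow, with $\upsilon=(\beta-\alpha e^{-\mathrm i\pi s})/(\alpha-\beta e^{-\mathrm i\pi s})$.

2) Let $\lambda$ be feasible in (4). Applying $\mathrm T$ to the bounded function $\sum_i\lambda_i\rho(x_i-\cdot)$ gives $|\sum_i\lambda_i/(z-x_i)|\le C(\operatorname{Im}z)^{-\gamma}$. Choose $j$ with $|\lambda_j|$ maximal, and take $z=x_j+\mathrm ih/(2N)$. The left side is then at least $|\lambda_j|N/h$. Hence $\|\lambda\|_1\le CN(N/h)^{\gamma-1}\le CN^{2\gamma}$.

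3) The derivative $\rho^{(m-1)}$ is Hölder continuous on $\mathbb R$ with exponent $s-m+1\in(0,1)$. Expanding each neuron at $0$ gives $q\in\mathcal N$ with $|f_\theta(x)-q(x)|\le CP|x|^s$. The grid contains $m+1$ points at mutual distance at least $1/m$. Interpolation at these points bounds the coefficients of $q$ by $C(P+\|y\|_\infty)$. ∎

We now construct the targets. Let

$$Z(\zeta)=\tanh(\pi\zeta/2),\qquad V(\zeta)=e^{-\zeta^2}(1+\zeta^2)^\kappa .$$

For $\omega\ge1$, define $G_\omega$ to be zero outside $(-1,1)$, and

$$G_\omega(Z(\xi))=V(\xi)\cos(\omega\xi),\qquad\xi\in\mathbb R.$$

Since $d/dx=\frac2\pi\cosh^2(\pi\xi/2)\,d/d\xi$, the Gaussian factor makes $G_\omega$ smooth on $\mathbb R$, with $\|G_\omega\|_{C^r}\le C_r\omega^r$ for every $r\ge0$. In particular, $P^*(\rho*G_\omega)\le C$ for all $\omega$ and $N$.

The next lemma fits these targets mainly with a few large neurons outside $I$.

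**Lemma 10.** *For $\omega\ge1$, we have $Q^*(\rho*G_\omega)\le Ce^{p\omega}\log^2N$.*

*Proof.* The map $Z$ takes the strip $0<\operatorname{Im}\zeta<1$ conformally onto the upper half-plane. It has a simple pole at $\zeta=\mathrm i$, where $V$ vanishes to order $\kappa$. So $\widetilde G(Z(\zeta))=V(\zeta)\cos(\omega\zeta)$ defines a holomorphic function on the upper half-plane. It is continuous up to the boundary, equals $G_\omega$ on $I$, and satisfies $|\widetilde G(z)|\le Ce^\omega(1+|z|)^{-\kappa}$.

Let $\phi(u)=u_+^s+e^{\mathrm i\pi s}u_-^s$, the boundary value of $u^s$ from above. Cauchy's theorem gives $\int_{\mathbb R}\widetilde G(t)\phi(t-x)\,dt=0$. Because $s$ is not an integer, there is $\mu\in\mathbb C$ with $\rho(x-t)=\operatorname{Re}(\mu\,\phi(t-x))$. Multiply the integral by $\mu$, take real parts, and split it at $\pm1$. This gives

$$(\rho*G_\omega)(x)=\int_{|t|>1}U(t)\,|x-t|^s\,dt,\qquad x\in I,\tag{8}$$

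where $U$ is real and $|U(t)|\le Ce^\omega|t|^{-\kappa}$. For $|t|>1$, the restriction of $|x-t|^s$ to $I$ is a fixed multiple of $\rho(x-t)$ or of $\rho(t-x)$.

It remains to discretize (8). Let $L=\lceil3\gamma\log_2N\rceil$. Discarding $|t|<1+2^{-L}$ and $|t|>1+2^L$ changes (8) by at most $Ce^\omega2^{-L}$. Divide the rest into the $4L$ intervals $J=\pm[1+2^l,1+2^{l+1}]$ with $-L\le l<L$.

If $t_J$ is the midpoint of $J$, then $|t-t_J|\le|x-t_J|/3$ for $t\in J$ and $x\in I$. By the binomial series, $|x-t|^s$ is within $C3^{-L}|t_J|^s$ of a polynomial in $t$ of degree less than $L$. On each $J$, use Carathéodory's theorem to replace $U\,dt$ by at most $L+1$ atoms with the same moments of degree less than $L$. The total error is at most $C3^{-L}\int|U(t)||t|^sdt\le Ce^\omega3^{-L}$.

The resulting network has at most $8L^2$ neurons and $P\le Ce^\omega$, so $Q\le CL^2e^{p\omega}$. Its residual on the grid is at most $Ce^\omega N^{-3\gamma}$. By Lemma 9(2) and (5), the residual can be interpolated with $Q\le Ce^{p\omega}$. ∎

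We must also rule out every network that has small $Q$ and stays of moderate size. Such a network would force the target to be close to a holomorphic function of moderate size.

**Lemma 11.** *Let $G$ be real, smooth and supported in $I$, and put $\Gamma=\|G\|_{C^\kappa}$. Let $f_\theta$ agree with $\rho*G$ on the grid. For $0<\varepsilon\le\frac12$, set*

$$A=\varepsilon^{\gamma/2-1}Q^{1/p}+\varepsilon^{-\gamma}\|f_\theta\|_{\infty,m}+\Gamma .$$

*There are a function $\Phi$, holomorphic on $\operatorname{Im}z<h$, and a function $R\ge0$, such that*

$$|\Phi(z)|\le CA\,X(z)^\gamma\qquad(\operatorname{Im}z<0),\tag{9}$$

$$|G(x)-\Phi(x)|\le CR(x)+Ch^\kappa A\,(1-|x|)^{-\gamma-\kappa}\qquad(|x|<1),\tag{10}$$

$$\int_IR^p\,dx\le C\big(h^{1-p}Q+(h\Gamma)^p\big).\tag{11}$$

*Proof. Step 1: kernels.* For $\delta>0$, let $\psi_\delta(x)=\delta^\gamma(\delta+|x|)^{-\gamma-1}$. Then

$$\int\psi_\delta\le C,\qquad\int|x|\psi_\delta\le C\delta,\qquad\psi_\delta*\psi_\delta\le C\psi_\delta,\qquad\int\psi_\delta^p\le C\delta^{1-p},$$

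the last because $p(\gamma+1)>1$. Define

$$R(x)=\sum_k|a_k|\psi_h(x-t_k)+h\Gamma .$$

Subadditivity of the $p$th power gives (11).

For real $\delta\ne0$, define the vertical difference

$$\Delta_\delta F(x)=\sum_{l=0}^\kappa(-1)^l\binom\kappa lF\big(x+(1-2l)\mathrm i\delta\big).$$

Applied to $1/z$, it gives

$$\chi_\delta(x)=\frac{\kappa!\,(-2\mathrm i\delta)^\kappa}{\prod_{l=0}^\kappa\big(x+(1-2l)\mathrm i\delta\big)},\qquad|\chi_\delta|\le C\psi_{|\delta|}.$$

The only pole of $\chi_h$ in the lower half-plane has residue $1$, so $\int\chi_h=-2\pi\mathrm i$.

*Step 2: the transform of the network.* By Lemma 9, $\mathrm Tf_\theta$ is the restriction of a rational function $r(z)=\sum_k\tilde a_k/(z-t_k)$ with $|\tilde a_k|=|a_k|$. We claim that

$$|r(z)|\le CA\,X(z)^\gamma\qquad(\operatorname{Im}z<0).\tag{12}$$

Fix such a $z$, and put $\delta=\varepsilon|\operatorname{Im}z|$ and $b=1+|z|$. Consider the identity $\Delta_{-\delta}r(x)=\sum_k\tilde a_k\chi_{-\delta}(x-t_k)$. The term $l=0$ on the left is $r(x-\mathrm i\delta)$, and the other terms are values of $\mathrm Tf_\theta$. Hence

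$$|r(x-\mathrm i\delta)|\le C\sum_k|a_k|\psi_\delta(x-t_k)+C\|f_\theta\|_{\infty,m}\Big(\frac{b+|x|}\delta\Big)^\gamma .$$

The function $r_1(w)=r(w)\,(b/(w-\mathrm ib))^\kappa$ is bounded and holomorphic on $\operatorname{Im}w\le-\delta$. On the boundary line it obeys the last bound with $b$ in place of $b+|x|$.

Since $|r_1|^p$ is subharmonic, it is at most its Poisson integral. The Poisson kernel at $z$ has mass $1$ and is bounded by $1/|\operatorname{Im}z|$. Also $|r(z)|\le2^\kappa|r_1(z)|$. Therefore

$$|r(z)|^p\le C\,\frac{\delta^{1-p}Q}{|\operatorname{Im}z|}+C\big(\|f_\theta\|_{\infty,m}(b/\delta)^\gamma\big)^p .$$

This proves (12), because $1/p-1=\gamma/2-1$ and $b/\delta=X(z)/\varepsilon$.

*Step 3: the error on $I$.* Let $g=f_\theta-\rho*G$. Given $u\in I$, choose $\kappa$ consecutive inputs whose convex hull contains $u$, and let $\Pi$ be Lagrange interpolation at these points. Since $g$ vanishes on the grid, $g(u)=(g-\Pi g)(u)$.

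We bound this interpolation error term by term. The polynomial $c$ contributes nothing, and $\rho*G$ contributes at most $Ch^\kappa\Gamma$. A neuron with coefficient $1$ and knot $t$ contributes at most $Ch^s$ if $|u-t|\le2\kappa h$, and at most $Ch^\kappa|u-t|^{s-\kappa}$ otherwise. As $\kappa\ge2\gamma$, we get

$$|g(u)|\le Ch^\gamma R(u),\qquad u\in I.$$

Write $\mathrm Tg=E+\Psi$, where $E$ is the part of the integral over $I$ and $\Psi$ is the part over $|u|>1$. Since $|x+\mathrm ih-u|^{-\gamma-1}\le Ch^{-\gamma}\psi_h(x-u)$,

$$|E(x+\mathrm ih)|\le C(\psi_h*R)(x)\le CR(x).\tag{13}$$

*Step 4: continuation.* Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. For $u<-1$, the kernel $(z-u)^{-\gamma-1}$ is holomorphic on $\Omega$. For $u>1$, it continues to $\Omega$ as $e^{-\mathrm i\pi(\gamma+1)}(u-z)^{-\gamma-1}$. Since $\|g\|_{\infty,m}\le CA$, (7) shows that $\Psi$ continues to $\Omega$ with

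$$|\Psi(z)|\le CA\Big(\frac{1+|z|}{\operatorname{dist}(z,\partial\Omega)}\Big)^\gamma.\tag{14}$$

For $|x|<1$, apply Cauchy's estimate for $\Psi^{(\kappa)}$ on discs of radius $(1-|x|)/2$ centered on the vertical segment used by $\Delta_h$. This gives

$$|\Delta_h\Psi(x)|\le Ch^\kappa A(1-|x|)^{-\gamma-\kappa}.\tag{15}$$

For nonreal $z$, let $S(z)=r(z)-\int G(t)(z-t)^{-1}dt$. In the upper half-plane, $S=\mathrm Tg=E+\Psi$. Moreover $\Delta_hS=\sum_k\tilde a_k\chi_h(\cdot-t_k)-\chi_h*G$, so Step 1 gives

$$|\Delta_hS(x)-2\pi\mathrm i\,G(x)|\le CR(x).\tag{16}$$

Define

$$\Phi(z)=\frac1{2\pi\mathrm i}\sum_{l=1}^\kappa(-1)^l\binom\kappa l(S-\Psi)\big(z+(1-2l)\mathrm ih\big).$$

This is holomorphic for $\operatorname{Im}z<h$. Moving a point of the lower half-plane downward does not increase $X$, so (12) and (14) give (9). Finally,

$$\Delta_hS(x)=\Delta_h\Psi(x)+E(x+\mathrm ih)+2\pi\mathrm i\,\Phi(x),$$

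and (10) follows from (13), (15) and (16). ∎

These lemmas lead to our main result.

**Theorem 12.** *Let $\rho$ be a power activation of non-integer order $\gamma>2$, and take $N$ equispaced inputs in $[-1,1]$. The following hold for all sufficiently large $N$ and all widths $K\ge N-\lceil\gamma\rceil$.*

*(a) There are labels with $P^*(y)\le1$ for which every weight decay interpolant has*

$$P(\theta)\ge N^{\gamma/2-1}(\log N)^{-C}.$$

*(b) There is $f\in C^\infty(\mathbb R)$, independent of $N$ and with $P^*(f)\le1$, such that every weight decay interpolant of its samples has*

$$P(\theta)\ge N^{\gamma/2-1}\exp\big(-C(\log N)^{2/3}\big).$$

*In both cases $\|f_\theta\|_{\infty,m}$ obeys the same lower bound, whereas this norm is at most $C$ for every minimum path-norm interpolant.*

*Proof. Step 1: the data.* Define $\omega_*$ by $e^{p\omega_*}=N^{1-p}/\log^3N$. For (a), take $\omega=\omega_*$ and $G=G_\omega$. For (b), take

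$$G_\infty=\sum_{l\ge1}\frac{G_{l^3}}{l!},\qquad j=\lfloor\omega_*^{1/3}\rfloor,\qquad\omega=j^3,\qquad G=j!\,G_\infty .$$

The series converges in every $C^r$, so $\rho*G_\infty$ is smooth. Scaling the labels scales the functions learned by weight decay. We may therefore work with the samples of $\rho*G$ and rescale at the end.

In both cases $\omega\asymp\log N$ and $\Gamma=\|G\|_{C^\kappa}\le N^{o(1)}$. Write

$$G(Z(\xi))=V(\xi)\big(\cos\omega\xi+g_1(\xi)+g_2(\xi)\big).$$

In case (a), $g_1=g_2=0$. In case (b), $g_1$ and $g_2$ are the sums of $(j!/l!)\cos(l^3\xi)$ over $l<j$ and over $l>j$. Define $A_0$ and $\varepsilon$ by

$$A_0=e^\omega\omega^{-2\kappa}=(\varepsilon N)^{\gamma/2-1}.$$

Then $\varepsilon\to0$. In case (a), $\varepsilon\ge(\log N)^{-C}$. In case (b), $\varepsilon\ge e^{-Cj^2}$, because $\omega_*-\omega\le7j^2$. In case (b) we also have, for large $N$,

$$\sum_{l<j}\Big(\frac{j!}{l!}e^{l^3}\Big)^p\le j\big(j!\,e^{j^3-j^2}\big)^p\le A_0^p,\qquad\sup_{\mathbb R}|g_2|\le\frac1j .\tag{17}$$

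In particular, $|g_1(\zeta)|\le A_0$ for $|\operatorname{Im}\zeta|\le1$.

Let $f_\theta$ be a weight decay interpolant. Apply Lemma 10 to $G_\omega$ and to each term of $g_1$, and apply (5) to the part coming from $g_2$. By subadditivity and (17),

$$Q\le Ce^{p\omega}\log^2N+CN^{1-p}\sup|g_2|^p=o(N^{1-p}).\tag{18}$$

We claim that, for large $N$,

$$\|f_\theta\|_{\infty,m}>\varepsilon^\gamma A_0=\varepsilon^{3\gamma/2-1}N^{\gamma/2-1}.\tag{19}$$

Suppose not. Then (18) and $\Gamma\le A_0$ show that Lemma 11 applies with $A\le3A_0$. For $\zeta=\xi-\mathrm i\eta$ with $0\le\eta\le1-1/\omega$, define

$$F(\zeta)=2e^{-\mathrm i\omega\zeta}\Big(\cos\omega\zeta+g_1(\zeta)-\frac{\Phi(Z(\zeta))}{V(\zeta)}\Big),\qquad M(\eta)=\int_{\mathbb R}|F(\xi-\mathrm i\eta)|^pe^{-2p\xi^2}d\xi .$$

We will show that $M(0)$ tends to zero and is also bounded away from zero.

*Step 2: $M(0)$ is small.* On the real axis, $|F|=2\,|(G-\Phi)(Z(\xi))/V(\xi)-g_2(\xi)|$. We have $V(\xi)\ge e^{-\xi^2}$, $e^{-p\xi^2}\le CZ'(\xi)$ and $1-|Z(\xi)|\ge e^{-\pi|\xi|}$. So (10) and (11) give

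$$M(0)\le C\big(h^{1-p}Q+(h\Gamma)^p+(h^\kappa A_0)^p+\sup|g_2|^p\big)=o(1),$$

where we used (17), (18) and $A_0\le N^{\gamma/2-1}$.

*Step 3: $M(0)$ is not small.* The formula

$$Z(\xi-\mathrm i\eta)=\frac{\sinh\pi\xi-\mathrm i\sin\pi\eta}{\cosh\pi\xi+\cos\pi\eta}$$

shows that $Z$ maps our strip into a bounded subset of the closed lower half-plane. Hence $\Phi\circ Z$ is bounded on the strip. Also $|V(\zeta)|\ge\omega^{-\kappa}e^{-\xi^2}$ there. Proposition 6 thus applies to $e^{-2\zeta^2}F(\zeta)$, and shows that

$$\Lambda(\eta)=\log M(\eta)+2p\eta^2$$

is convex.

Let $\eta_1=1-2/\omega$ and $\eta_2=1-1/\omega$. On these two lines, $|e^{-\mathrm i\omega\zeta}|\le e^{2-\omega}$. The formula for $Z$ also gives $X(Z(\zeta))\le3e^{\pi|\xi|}/\sin\pi\eta\le C\omega e^{\pi|\xi|}$. Now

$$F-1=e^{-2\mathrm i\omega\zeta}+2e^{-\mathrm i\omega\zeta}\Big(g_1-\frac{\Phi\circ Z}V\Big),$$

so (9) yields, on both lines,

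$$|F-1|\le Ce^{-\omega}A_0\,\omega^{\kappa+\gamma}e^{\xi^2+\pi\gamma|\xi|}\le C\omega^{-\gamma}e^{\xi^2+\pi\gamma|\xi|}.$$

Put $M_0=\int e^{-2p\xi^2}d\xi$. Since $\big||F|^p-1\big|\le|F-1|^p$ and $p\gamma=2$, both $M(\eta_1)$ and $M(\eta_2)$ equal $M_0+O(\omega^{-2})$.

The slope of $\Lambda$ between $\eta_1$ and $\eta_2$ is therefore at most $4p+O(1/\omega)\le5$. By convexity, so is its slope between $0$ and $\eta_1$. Hence $M(0)\ge e^{-5}M_0/2$ for large $N$. This contradicts Step 2 and proves (19).

*Step 4: rescaling.* In case (b), divide the labels by $j!\le e^{j^2}$, and note that $j^2\le C(\log N)^{2/3}$. The $L^1$ norms of $G_\omega$ and $G_\infty$ are at most $C$. After a further division by a constant, both cases thus have $P^*(y)\le1$ and $\|y\|_\infty\le C$.

Now (19) and the bounds on $\varepsilon$ give the stated lower bounds for $\|f_\theta\|_{\infty,m}$. Lemma 9(3) transfers them to $P$. It also bounds the minimum path-norm interpolants. ∎

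Proposition 3 and Theorems 7 and 12 together classify the power activations.

**Corollary 13.** *Weight decay interpolants of width $K\ge2N$ minimize the path-norm up to a factor depending only on $\rho$, for all data sets, if and only if $\gamma\in(1,2]\cup\{3,4,5,\dots\}$.*

## IV. Examples at Integer Orders

In this section we show that Theorem 7 cannot be improved to exact optimality, or to a bound that is subexponential in $\gamma$. As in its proof, we take $\rho=x_+^s$ and all $\sigma_k=1$, and we use (6).

**Example 14** (Exact optimality fails for every integer $\gamma\ge3$). Take the inputs $0,1,\dots,\gamma+1$, so that $n=2$. Put $\mathbf b=(B_1,B_2)$ and $S=B_1-B_2$.

The function $S$ is the derivative of the cardinal B-spline of order $\gamma+1$. The $l$th derivative of a cardinal B-spline of order at least $l+2$ has exactly $l$ zeros inside its support [17]. By symmetry, $|S|$ is therefore maximal at exactly two points, $\tau_1<\tau_2=\gamma+1-\tau_1$, with $S(\tau_1)=-S(\tau_2)>0$.

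Since $S'>0$ on $(0,1]$, we have $1<\tau_1<(\gamma+1)/2$. It follows that $B_1'(\tau_1)=B_2'(\tau_1)>0$. The vectors $\mathbf b(\tau_1)$ and $\mathbf b(\tau_2)$ differ by a swap of coordinates and are independent. So $\mathbf b'(\tau_1)=\lambda(\mathbf b(\tau_1)+\mathbf b(\tau_2))$ for some $\lambda>0$.

Let the labels come from one neuron with coefficient $1$ and knot $\tau_1-\epsilon$, for small $\epsilon>0$. Then $d=a_1\mathbf b(\tau_1)+a_2\mathbf b(\tau_2)$, with

$$a_1=1-\lambda\epsilon+o(\epsilon)>0,\qquad a_2=-\lambda\epsilon+o(\epsilon)<0 .$$

Subtracting the two equations in (6) shows that every interpolant has $P\ge a_1+|a_2|$. This value is attained, and equality requires all active knots to lie in $\{\tau_1,\tau_2\}$. Every minimizer of $P$ thus has $Q\ge a_1^p+|a_2|^p$, which exceeds $1$ for small $\epsilon$ because $p<1$.

The single neuron has $Q=1$, so no weight decay interpolant minimizes $P$. The argument works for every exponent in $(0,1)$. Among integer orders, the exact result of [7] is therefore special to $\gamma=2$.

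**Example 15** (The constant is at least $2^{\gamma/17}$ for large $\gamma$). Take as inputs the odd integers in $[-20\gamma,20\gamma]$. Put $H=2^{-\gamma/16}$ and $\delta=H^8$. Let the labels come from two neurons with knots $\pm\delta$ and coefficients $\pm1/\delta$. This network has $Q=4$.

On $[-1,1]$, the functions of $t$ in (4) are polynomials of degree less than $\gamma$, bounded by $1$. Markov's inequality therefore gives $P^*\le2\gamma^2$.

Order the neurons of a weight decay interpolant by decreasing $|a_k|$. Since $Q\le4$, we have $|a_k|^p\le\frac12$ for $k\ge8$, and so $\sum_{k\ge8}|a_k|\le8\delta$. Let

$$q(t)=t\prod_{k\le7,\ |t_k|>H}(1-t/t_k).$$

On each side of $[-1,1]$ there are ten disjoint windows of $\gamma-1$ cells. Choose a window $(x_j,x_{j+\gamma-1})$ on the left and a window $(x_{j'+1},x_{j'+\gamma})$ on the right that contain none of $t_1,\dots,t_7$.

By Marsden's identity [15, Ch. 4], some $S=\sum_{i=j}^{j'}c_iB_i$ equals $q$ between the two windows, and it vanishes beyond them. In that identity the coefficients of $t^r$ are averages of products of $r$ inputs. Hence

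$$\|S\|_\infty\le\max_i|c_i|\le20\gamma(1+20\gamma/H)^7\le(21\gamma)^8H^{-7}.$$

For $k\le7$, either $S(t_k)=0$, or $|t_k|\le H$ and $|S(t_k)|\le2^7H$. By (6), for large $\gamma$,

$$1\le2(1-H^7)^7\le\frac{q(\delta)-q(-\delta)}\delta=\sum_ka_kS(t_k)\le2^7HP+8(21\gamma)^8H .$$

The last term tends to zero. So $P\ge2^{-8}/H$, and $P/P^*\ge2^{\gamma/17}$ for large $\gamma$.

## V. Conclusion & Future Work

We have determined when the regularizer of [1] must be matched to the activation function. At integer orders, ordinary weight decay loses only a constant factor in path-norm. At non-integer orders above two, it can lose the full factor allowed by Hölder's inequality, up to logarithms, even on noiseless equispaced samples of smooth functions.

Two quantitative gaps remain. We have not found the exact logarithmic factor in Theorem 12(a). For large $\gamma$, the best constant in Theorem 7 is only known to lie between $2^{\gamma/17}$ and $(11\gamma)^{5\gamma/2}$. The proof of Theorem 7 also relies on the ordering of the real line, and we leave open whether it has a multivariate counterpart.
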